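\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A dichotomy for SPI in Hilbert space]{Strong convexity in expectation and
the stochastic proximal iteration: a dichotomy in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic proximal iteration in a separable Hilbert space. The
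gradient noise at the minimizer has finite variance, and the samples are
strongly convex only in expectation: each has curvature at least $M_\xi\ge0$,
and $\E[M_\xi]\ge\mu I$ with $\mu>0$. In finite dimensions this is known to give
the mean-square rate $1/k$. We show that in general the outcome is decided by
$\lambda=\lim_{\beta\downarrow0}\inf\operatorname{spec}
\E[M_\xi(I+\beta M_\xi)^{-1}]$.
If $\lambda>0$, the step sizes $\eta/k$ give the rate $1/k$ on all such problems
when $\eta>1/(2\lambda)$, but not when $\eta<1/(2\lambda)$. If $\lambda=0$, as
happens for compact $M_\xi$ in infinite dimensions, the method still converges
on the quadratic problem with Hessian $M_\xi$. However, we can add an
arbitrarily small smooth convex term and arbitrarily small bounded noise so
that it almost surely fails to converge in norm. The failure occurs from every
initial value, for all step sizes $\eta k^{-p}$ with $1/2<p\le1$, and with or
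without averaging. It can occur for the objective $\frac12\|w\|^2$, with sample
gradients whose Lipschitz constants have all moments of order less than one; a
finite first moment excludes it. For general convex problems with a unique
minimizer and finite variance there, we prove that norm convergence persists
under all smooth convex perturbations if and only if a mean Moreau envelope is
well-posed.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a Hilbert space and let $f(\cdot,\xi)$ be a random convex function on
$H$. The problem of finding
\[
  w^*=\argmin_{w\in H}F(w),\qquad F(w)=\E[f(w,\xi)],
\]
is typical of supervised learning, where $\xi$ is a batch of data. The
\emph{stochastic proximal iteration} (SPI) draws independent samples $\xi^k$ and
takes the implicit steps
\[
  w^{k+1}=w^k-\alpha_k\nabla f(w^{k+1},\xi^k).
\]

Eisenmann, Stillfjord \& Williamson \cite{ESW} proved that
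$\E[\|w^k-w^*\|^2]\le C/k$ for $\alpha_k=\eta/k$ with $\eta$ large enough, also
when $H$ is infinite-dimensional. The rate cannot be improved, so any improvement
has to be sought in the hypotheses. Following Ryu \& Boyd \cite{RB}, they bound
the curvature of $f(\cdot,\xi)$ from below by a positive operator $M_\xi$. The
purpose of these operators is that a sample should need to be curved only in
some directions \cite[Remark~2.1]{ESW}, which suggests the condition
\begin{equation}\label{eq:mean}
  \E[M_\xi]\ge\mu I,\qquad\mu>0.
\end{equation}
The theorem in \cite{ESW} asks for more, namely $M_\xi\ge\mu_\xi I$ with
$\E[\mu_\xi]>0$, together with a polynomial bound on the local Lipschitz
constants of $\nabla f(\cdot,\xi)$. With positive probability, a single sample
must therefore be curved in all directions. In $\R^d$, by contrast, Asi \& Duchi
\cite[Section~5]{AD} obtained the rate $1/k$ from \eqref{eq:mean} and finite
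variance at $w^*$ alone.

The goal of this paper is to determine exactly which laws of $M_\xi$ suffice in
a Hilbert space, given finite variance at $w^*$ and no Lipschitz condition. The
answer depends on the number
\begin{equation}\label{eq:lambda}
  \lambda=\lim_{\beta\downarrow0}\ \inf_{\|u\|=1}
  \E\big[(M_\xi(I+\beta M_\xi)^{-1}u,u)\big].
\end{equation}
If $\lambda>0$, then $\lambda$ takes over the role of the modulus of strong
convexity, and the rate is $1/k$ for $\eta>1/(2\lambda)$. If $\lambda=0$, one
might expect a slower rate. We show that norm convergence is lost altogether: on
an arbitrarily small perturbation of the quadratic problem with Hessian $M_\xi$,
SPI almost surely stays away from $w^*$, wherever it is started. The
finite-dimensional theorem thus has no counterpart in Hilbert space, even
without a rate. Under \eqref{eq:mean}, the case $\lambda=0$ requires
$\E[\|M_\xi\|]=\infty$. It contains every law of finite-rank operators on an
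infinite-dimensional space.

The known positive results avoid this case in one of two ways. The first is to
assume that individual samples are strongly convex, at least with positive
probability. This is done by Bianchi \cite{Bianchi}, who proved norm convergence
in Hilbert space, and by Pischke \cite{Pischke1}, who obtained rates in
Hilbert--Hadamard spaces. The second is to control the regularity of the
samples. Under a Lipschitz-type bound with a square-integrable constant, Pischke
\& Powell \cite{PP} deduce strong convergence from growth conditions on $F$, and
Pischke \cite{Pischke2} proves weak convergence without such conditions. In
$\R^d$, Tovmasyan et al.\ \cite{TMCR} use generalized smoothness or similarity.
Our positive result for $\lambda>0$ adapts the argument of \cite{AD}. The main
contribution is the converse.

Iterations which converge weakly but not in norm go back to Genel \&
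Lindenstrauss \cite{GL}. For gradient flows and the deterministic proximal point
method they are due to Baillon \cite{Baillon} and G\"uler \cite{Guler}, and for
alternating projections to Hundal \cite{Hundal}. Bauschke \& Tung \cite{BT1,BT2}
recently gave such examples for Ces\`aro means. From this line of work we take
the idea of moving a vector through infinitely many dimensions by small
rotations with square-summable angles. Those examples follow a particular orbit
of a specially built map, and their objective, if there is one, cannot be
strongly convex. Here the objective may be strongly convex, the mechanism is
inserted into a prescribed stochastic problem, and the conclusion holds for
every initial value. We are not aware of an earlier result with any of these
properties.

We prove two further theorems. The first applies to all convex problems with a
unique minimizer and finite variance there. It characterizes those on which norm
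convergence survives smooth convex perturbations. The second shows that SPI with
non-increasing step sizes converges in norm whenever the samples are even up to
an affine term, and in particular on quadratic problems. This is a stochastic
analogue of results of Bruck \cite{Bruck} and Br\'ezis \& Lions \cite{BL}. It
shows that the failure above is caused by \emph{adding} a convex function.

The assumptions and the theorems are stated in Section~\ref{sec:main}.
Section~\ref{sec:prelim} contains the basic estimates and the construction of
the perturbation, and Section~\ref{sec:proofs} contains the proofs of the
theorems. Examples follow in Section~\ref{sec:examples}, and conclusions in
Section~\ref{sec:conclusions}.

\section{Assumptions and main theorems}\label{sec:main}

Let $(H,(\cdot,\cdot),\|\cdot\|)$ be a real separable Hilbert space, which we
identify with its dual. Let $\xi,\xi^1,\xi^2,\dots$ be independent and
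identically distributed, with values in a complete probability space. Since we
do not need differentiability, we write SPI as
\begin{equation}\label{eq:scheme}
  w^{k+1}=\prox_{\alpha_kf(\cdot,\xi^k)}(w^k)
  =\argmin_{v\in H}\Big\{\alpha_kf(v,\xi^k)+\tfrac12\|v-w^k\|^2\Big\},
  \qquad w^1=w_1\in H.
\end{equation}
Throughout, we translate the minimizer to $w^*=0$, so that $\|w^k\|$ is the
error.

\begin{assumption}\label{ass:f}
The function $f$ is jointly measurable, and
$f(\cdot,\xi)\colon H\to(-\infty,\infty]$ is convex, lower semi-continuous and
proper. In addition:
\begin{itemize}
\item $f(0,\xi)$ is integrable, and there is a measurable
$g_\xi\in\partial f(0,\xi)$ with $\E[g_\xi]=0$ and
$\sigma^2:=\E[\|g_\xi\|^2]<\infty$.
\item The origin is the only minimizer of $F=\E[f(\cdot,\xi)]$.
\end{itemize}
\end{assumption}

The iterates are then well-defined and measurable, see
\cite[Sections~2--3]{Bianchi}. For standard facts about subdifferentials,
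proximal maps and Moreau envelopes we refer to \cite{BC}.

Put $t_k=\alpha_1+\dots+\alpha_k$. We call positive step sizes \emph{standard} if
$t_k\to\infty$ and $\sum_k\alpha_k^2<\infty$. Our counterexamples work for whole
families of standard step sizes. A \emph{gauge} is a non-decreasing unbounded
function $\gamma\colon\N\to(0,\infty)$, and step sizes are
\emph{$\gamma$-admissible} if
\[
  t_k\ge\gamma(k)\ \text{ for all large }k,\qquad
  \sum_k\gamma(k)^2\alpha_k^2<\infty.
\]
The single gauge $\gamma(k)=\sqrt{\ln(k+1)}$ admits $\alpha_k=\eta(k+k_0)^{-p}$
for all $\eta>0$, $k_0\ge0$ and $p\in(\frac12,1]$. Moreover, any standard
sequence is admissible for
$\gamma(k)=\min\{t_k,(\sum_{i\ge k}\alpha_i^2)^{-1/4}\}$.

Given a gauge $\gamma$, we say that SPI \emph{breaks down} on a problem if the
following holds for all $\gamma$-admissible step sizes and every $w_1\in H$:
almost surely, none of the sequences
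\begin{equation}\label{eq:three}
  w^k,\qquad \frac1k\sum_{i=1}^kw^i,\qquad \frac1{t_k}\sum_{i=1}^k\alpha_iw^i
\end{equation}
has a subsequence that converges in norm. In particular, all three eventually
keep a positive distance from the minimizer.

A \emph{perturbation of size $\eps$} is a deterministic convex function $r\ge0$
with $r(0)=0$ whose gradient is $\eps$-Lipschitz continuous. A \emph{noise of
size $\eps$} is a centered random vector $\zeta$, independent of $\xi$, with
$\|\zeta\|\le\eps$. If $f$ satisfies Assumption~\ref{ass:f}, then so do $f+r$ and
$f+r+(\zeta,\cdot)$, the latter with the sample $(\xi,\zeta)$. Both have the
objective $F+r$ and the same minimizer as $f$.

\begin{assumption}\label{ass:M}
The operators $M_\xi\in\mathcal L(H)$ are symmetric and positive. For every
$u\in H$ the variable $(M_\xi u,u)$ is measurable and integrable, and
$\mu:=\inf_{\|u\|=1}\E[(M_\xi u,u)]>0$.
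\end{assumption}

Let $\mathcal C(M)$ be the class of problems which satisfy
Assumption~\ref{ass:f} and for which $f(\cdot,\xi)-\frac12(M_\xi\cdot,\cdot)$ is
convex. Here the sample may contain further randomness besides $M_\xi$. Every
problem in this class has a $\mu$-strongly convex objective. The infimum in
\eqref{eq:lambda} increases as $\beta$ decreases, so $\lambda\in[0,\mu]$ is
well-defined. Our main theorem is the following dichotomy.

\begin{theorem}\label{thm:dichotomy}
Let Assumption~\ref{ass:M} be fulfilled.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\lambda>0$ and $\alpha_k=\eta/k$. If $\eta>1/(2\lambda)$,
then
\[
  \limsup_{k\to\infty}k\,\E[\|w^k\|^2]\le\frac{\eta^2\sigma^2}{2\eta\lambda-1}
\]
for every problem in $\mathcal C(M)$ and every $w_1$. If $\eta<1/(2\lambda)$,
then the left-hand side is infinite for some problem in $\mathcal C(M)$ and some
$w_1$.
\item Suppose that $\lambda=0$, and let
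$f(w,\xi)=\frac12(M_\xi w,w)+(g_\xi,w)$ with any centered square-integrable
$g_\xi$. For every gauge and every $\eps\in(0,1]$ there are a perturbation $r$
and a noise $\zeta$ of size $\eps$ such that SPI breaks down on the problem
$f+r+(\zeta,\cdot)\in\mathcal C(M)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:lambda}
Write $\psi_\beta(x)=x/(1+\beta x)$, so that \eqref{eq:lambda} involves
$\psi_\beta(M_\xi)$.
\begin{enumerate}[label=(\alph*)]
\item If $M_\xi\ge\mu_\xi I\ge0$, then
$\lambda\ge\lim_{\beta\downarrow0}\E[\psi_\beta(\mu_\xi)]=\E[\mu_\xi]$. The
setting of \cite{ESW} therefore belongs to case (i).
\item If $\E[\|M_\xi\|]<\infty$, then $\lambda=\mu$ by dominated convergence,
since $\|M_\xi-\psi_\beta(M_\xi)\|\le\min\{\|M_\xi\|,\beta\|M_\xi\|^2\}$. This
covers all finite sums and all finite-dimensional spaces.
\item If $\dim H=\infty$ and $M_\xi$ is compact, then $\lambda=0$. Indeed,
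$(\psi_\beta(M_\xi)e_j,e_j)$ is bounded by $1/\beta$ and tends to zero along any
orthonormal sequence $\{e_j\}$. An example with $\E[M_\xi]=I$ is
$M_\xi=p_\xi^{-1}(e_\xi,\cdot)e_\xi$, where $\{e_j\}$ is an orthonormal basis and
$\P(\xi=j)=p_j>0$.
\end{enumerate}
\end{remark}

Part (ii) is a special case of a result for general convex problems. Under
Assumption~\ref{ass:f}, define
\begin{align*}
  h(u,\xi)&=f(u,\xi)-f(0,\xi)-(g_\xi,u)\ge0,\\
  h_\beta(u,\xi)&=\min_{v\in H}\Big\{h(v,\xi)+\frac1{2\beta}\|u-v\|^2\Big\},
  \qquad \Phi_\beta(u)=\E[h_\beta(u,\xi)].
\end{align*}
We abbreviate the mean Moreau envelope $\Phi_1$ by $\Phi$ and set
\[
  \rho^*=\sup\Big\{\rho\ge0:\ \inf_{\|u\|=\rho}\Phi(u)=0\Big\}\in[0,\infty].
\]
The condition $\rho^*=0$ says that $\Phi$ is well-posed in the sense of Tykhonov,
i.e.\ $\Phi(u_n)\to0$ implies $\|u_n\|\to0$. For standard step sizes, the
limiting error $\ell=\lim_k\|w^k\|$ exists almost surely by
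Lemma~\ref{lem:apriori} below.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:f} be fulfilled, let $\gamma$ be a gauge and let
$\eps\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every perturbation $r$ of any size, all standard step sizes and every
$w_1$, SPI applied to $f+r$ satisfies $\ell\le\rho^*$ almost surely. If
$\rho^*=0$, then also $\E[\|w^k\|^2]\to0$.
\item Let $0<\rho<\rho^*/\sqrt2$. There are a perturbation $r$ of size $\eps$ and
an orthonormal sequence $\{e_j\}$ with the following property. For all
$\gamma$-admissible step sizes, the limiting errors $\ell_j$ of SPI applied to
$f+r$ with $w_1=\rho e_j$ satisfy
\[
  \limsup_{j\to\infty}\E[(\ell_j-\rho)^2]\le\sigma^2\sum_k\alpha_k^2.
\]
\item If $\rho^*=\infty$, there are a perturbation $r$ and a noise $\zeta$ of
size $\eps$ such that SPI breaks down on $f+r+(\zeta,\cdot)$. On $f+r$ itself,
for any $\gamma$-admissible step sizes, the initial values with $\P(\ell>0)=1$
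form a dense $G_\delta$ subset of $H$.
\end{enumerate}
\end{theorem}

In (ii) we may take $\alpha_k=\eta/(k+k_0)$ with $k_0$ so large that
$\sigma^2\sum_k\alpha_k^2<\rho^2$, and then $\P(\ell_j>0)>0$ for large $j$.
Consequently, \emph{SPI converges almost surely to the minimizer for all
perturbations, standard step sizes and initial values if and only if $\Phi$ is
well-posed}. The last theorem shows that the perturbation cannot be left out.

\begin{theorem}\label{thm:even}
Let Assumption~\ref{ass:f} be fulfilled and suppose that $h(\cdot,\xi)$ is even
almost surely. For non-increasing standard step sizes and every $w_1$, we have
$\|w^k\|\to0$ almost surely and in mean square.
\end{theorem}

\begin{remark}
The proof in \cite{ESW} splits $f$ into a quadratic function and a convex
remainder, and compares the contraction factors of a single step.
Theorems~\ref{thm:dichotomy} and~\ref{thm:even} show that no comparison of this
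kind can transfer convergence itself. When $\lambda=0$, SPI converges on the
quadratic part, and an arbitrarily small convex remainder destroys the
convergence.
\end{remark}

The idea behind the negative results is as follows. If $\rho^*>0$, there are
orthogonal directions $e_j$ that the samples are unlikely to affect before an
arbitrarily late time. The perturbation $r$ turns the error from $e_j$ to
$e_{j+1}$ before that time has come, and loses almost none of it. We do not
follow the trajectory. Instead, we find test vectors $z_m\rightharpoonup0$ for
which $(w^k,z_m)$ is almost non-decreasing when $m$ grows suitably with $k$.
Apart from a summable loss, a positive component in any one direction $e_j$ is
then carried along forever. The noise $\zeta$ guarantees that such a component
is present, whatever the initial value.

\section{Preliminaries}\label{sec:prelim}

We begin with the properties of the envelopes. Note that $h_\beta(\cdot,\xi)$ is
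convex, that $0\le h_\beta(u,\xi)\le\|u\|^2/(2\beta)$, and that $h_\beta$ is
non-increasing in $\beta$.

\begin{lemma}\label{lem:envelope}
Let Assumption~\ref{ass:f} be fulfilled.
\begin{enumerate}[label=(\roman*)]
\item $h_\beta(u,\xi)\le2h_\beta(v,\xi)+\|u-v\|^2/\beta$ for all $u,v\in H$.
\item If $\{u_n\}$ is bounded and $\Phi(u_n)\to0$, then $u_n\rightharpoonup0$.
\item If $\tau>\rho^*$, then $\inf_{\|u\|\ge\tau}\Phi(u)>0$.
\item Given $\tau_j\in(0,\rho^*)$ and $\delta_j>0$, $j\in\N$, there is an
orthonormal sequence $\{e_j\}$ with $\Phi(\tau_je_j)\le\delta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sqrt{h_\beta(\cdot,\xi)}$ is an infimum of functions with
Lipschitz constant $(2\beta)^{-1/2}$, so it has this Lipschitz constant too. This
gives (i), and by Minkowski's inequality $\sqrt\Phi$ is Lipschitz continuous.

If $\Phi(u)=0$, then $h(u,\xi)=0$ almost surely. Thus $F(u)=F(0)$ and $u=0$.
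Being convex and continuous, $\Phi$ is weakly lower semi-continuous, and (ii)
follows.

By convexity, $\tau\mapsto\inf_{\|u\|=\tau}\Phi(u)$ is non-decreasing. This
proves (iii) and shows that the infimum vanishes for $\tau<\rho^*$. For (iv),
suppose that $e_1,\dots,e_{j-1}$ have been chosen, and take $u_n$ with
$\|u_n\|=\tau_j$ and $\Phi(u_n)\to0$. By (ii), projecting $u_n$ onto the
orthogonal complement of $e_1,\dots,e_{j-1}$ and rescaling to norm $\tau_j$
changes it by $o(1)$. As $\sqrt\Phi$ is Lipschitz continuous, the resulting vector
can serve as $\tau_je_j$ when $n$ is large.
\end{proof}

Next, we separate the noise from the implicit part of a step. With
$g_k=g_{\xi^k}$, put
\[
  y^k=w^k-\alpha_kg_k,\qquad d^k=y^k-w^{k+1},\qquad
  D_k=\tfrac12\big(\|y^k\|^2-\|w^{k+1}\|^2\big).
\]
The stability assertions of the next lemma are essentially known, compare
\cite[Proposition~1]{Bianchi} and \cite[Theorem~1]{AD}. The
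inequality~\eqref{eq:test} will be our main tool.

\begin{lemma}\label{lem:apriori}
Let Assumption~\ref{ass:f} be fulfilled and let the step sizes be standard. Then
\begin{align}
  D_k&\ge\alpha_kh(w^{k+1},\xi^k)+\tfrac12\|d^k\|^2
  =\alpha_kh_{\alpha_k}(y^k,\xi^k)\ge0,\label{eq:dissipation}\\
  (d^k,u)&\le D_k+\alpha_kh_{\alpha_k}(u,\xi^k)
  \qquad\text{for all }u\in H.\label{eq:test}
\end{align}
Moreover, $\ell=\lim_k\|w^k\|$ exists almost surely,
$\E[\sup_k\|w^k\|^2]<\infty$, and $D=\sum_kD_k$ satisfies
\begin{equation}\label{eq:energy}
  2\E[D]=\|w_1\|^2+\sigma^2\sum_k\alpha_k^2-\E[\ell^2].
\end{equation}
Finally,
\begin{equation}\label{eq:sums}
  \sum_k\alpha_k\E[\Phi_{\alpha_k}(w^k)]<\infty,\qquad
  \sum_k\E[\|w^{k+1}-w^k\|^2]<\infty.
\end{equation}
\end{lemma}

\begin{proof}
We have $w^{k+1}=\prox_{\alpha_kh(\cdot,\xi^k)}(y^k)$, so that
\begin{equation}\label{eq:subgradient}
  \alpha_kh(v,\xi^k)\ge\alpha_kh(w^{k+1},\xi^k)+(d^k,v-w^{k+1}),\qquad v\in H.
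\end{equation}
Since $D_k=(d^k,w^{k+1})+\frac12\|d^k\|^2$, the choice $v=0$ gives
\eqref{eq:dissipation}. For general $v$, we use $h\ge0$ and Young's inequality to
get
\begin{align*}
  (d^k,u)&=(d^k,w^{k+1})+(d^k,v-w^{k+1})+(d^k,u-v)\\
  &\le D_k+\alpha_kh(v,\xi^k)+\tfrac12\|u-v\|^2.
\end{align*}
Minimizing over $v$ yields \eqref{eq:test}.

By the definition of $D_k$,
\[
  \|w^{k+1}\|^2+2\sum_{i=1}^kD_i
  =\|w_1\|^2+\sum_{i=1}^k\alpha_i^2\|g_i\|^2-2\sum_{i=1}^k\alpha_i(g_i,w^i).
\]
As $g_i$ is centered and independent of $w^i$, taking expectations shows
inductively that $\sup_k\E[\|w^k\|^2]<\infty$ and $\E[D]<\infty$. The last sum is
therefore a martingale which is bounded in $L^2$. It converges almost surely, and
its supremum is integrable by Doob's inequality. This proves the claims about
$\|w^k\|$, and \eqref{eq:energy} follows by letting $k\to\infty$.

By \eqref{eq:dissipation} and Lemma~\ref{lem:envelope}(i),
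\[
  \alpha_kh_{\alpha_k}(w^k,\xi^k)\le2D_k+\alpha_k^2\|g_k\|^2,\qquad
  \|w^{k+1}-w^k\|^2\le4D_k+2\alpha_k^2\|g_k\|^2.
\]
Taking expectations and summing gives \eqref{eq:sums}.
\end{proof}

It is convenient to subtract all future noise from the iterate. The series
$R_k=\sum_{i\ge k}\alpha_ig_i$ converges almost surely and in mean square, and
\begin{equation}\label{eq:x}
  x^k:=w^k-R_k\qquad\text{satisfies}\qquad x^{k+1}=x^k-d^k.
\end{equation}
For $\gamma$-admissible step sizes, the martingale
$B_k=\sum_{i<k}\gamma(i)\alpha_ig_i$ is bounded in $L^2$. Summation by parts gives
$\gamma(k)\|R_k\|\le2\sup_i\|B_i\|$, so by Doob's inequality
\begin{equation}\label{eq:R}
  R:=\sup_k\gamma(k)\|R_k\|\qquad\text{satisfies}\qquad\E[R]<\infty.
\end{equation}

We now construct the test vectors. Let $\{e_j\}_{j\ge1}$ be orthonormal. Write
each integer $m\ge2$ as $m=2^j+i$ with $0\le i<2^j$, and set
\begin{gather*}
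  \theta_m=2^{-j-1}\pi,\qquad\phi_m=i\theta_m,\qquad
  \nu_m=\prod_{l\ge m}\cos\theta_l,\\
  z_m=\nu_m(\cos\phi_m\,e_j+\sin\phi_m\,e_{j+1}),\qquad
  a_m=\sin\phi_m\,e_j-\cos\phi_m\,e_{j+1}.
\end{gather*}
Since $\theta_m\le\pi/4$ and $\sum_m\theta_m^2<\infty$, the numbers $\nu_m$ are
positive and increase to $1$. Clearly $\|z_m\|\le1=\|a_m\|$,
$z_{2^j}=\nu_{2^j}e_j$ and $z_m\rightharpoonup0$.

\begin{lemma}\label{lem:geometry}
We have $z_{m+1}=z_m-s_ma_m$ with $0<s_m\le\theta_m<1$, and $(a_l,z_m)\le0$
whenever $2\le l\le m$.
\end{lemma}

\begin{proof}
Let $2^j\le m<2^{j+1}$. Then
\[
  z_{m+1}=\nu_{m+1}\big(\cos(\phi_m+\theta_m)e_j+\sin(\phi_m+\theta_m)e_{j+1}\big),
\]
also when $m+1=2^{j+1}$. The addition formulas and $\nu_m=\nu_{m+1}\cos\theta_m$
give the first claim with $s_m=\nu_{m+1}\sin\theta_m$. The inner product
$(a_l,z_m)$ equals $\nu_m\sin(\phi_l-\phi_m)$ if $2^j\le l\le m$. It equals
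$-\nu_m\cos\phi_l\cos\phi_m$ if $2^{j-1}\le l<2^j$, and it vanishes for smaller
$l$. All of these values are non-positive.
\end{proof}

To define the perturbation, fix $\eps\in(0,1]$, a gauge $\gamma$ and a
non-decreasing sequence of radii $\rho_m>0$, $m\ge2$. Take an integer $T_1=N_1$
with $\gamma(T_1)\ge4$. For $m=2,3,\dots$, choose first a number $c_m>0$, then an
integer $T_m$ and then an integer $N_m$ such that
\begin{align}
  &c_m\le2^{-m}\eps,\qquad c_m\rho_lT_l\le2^{-m-l}\quad(2\le l<m),
  \label{eq:c}\\
  &c_m(T_m-T_{m-1}-1)\ge4^m,\qquad T_m\ge mN_{m-1},\qquad
  \gamma(T_m)\ge2^{m+1},\label{eq:T}\\
  &N_m\ge T_m,\qquad\gamma(N_m)>T_m.\label{eq:N}
\end{align}
These constants depend neither on $f$ nor on $\{e_j\}$. With $s_+=\max\{s,0\}$,
define
\begin{equation}\label{eq:r}
  r(u)=\frac12\sum_{m\ge2}c_m(a_m,u)_+^2.
\end{equation}
Since $\sum_mc_m\le\eps$, this is a perturbation of size $\eps$. By
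Lemma~\ref{lem:geometry} and \eqref{eq:c},
\begin{equation}\label{eq:rflat}
  r(\rho_mz_m)\le\frac{\rho_m^2}{2}\sum_{l>m}c_l\le\frac{2^{-m}\rho_m}{2T_m}.
\end{equation}
The only link between this construction and the problem $f$ is the condition
\begin{equation}\label{eq:flat}
  \sum_{m\ge2}2^mN_m\rho_m^{-1}\Phi(\rho_mz_m)<\infty.
\end{equation}

\begin{lemma}\label{lem:choice}
Let Assumption~\ref{ass:f} be fulfilled and suppose that $\sqrt2\rho_m<\rho^*$ for
all $m$. Then $\{e_j\}$ can be chosen so that \eqref{eq:flat} holds.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:envelope}(iv) with $\tau_j=\sqrt2\rho_{2^{j+1}}$. For
$2^j\le m<2^{j+1}$, the vector $\rho_mz_m$ lies in the convex hull of $0$,
$\tau_je_j$ and $\tau_{j+1}e_{j+1}$, because $\cos\phi_m+\sin\phi_m\le\sqrt2$.
Hence $\Phi(\rho_mz_m)\le\delta_j+\delta_{j+1}$. Each $\delta_j$ enters only
finitely many of these bounds, so \eqref{eq:flat} holds if the $\delta_j$ are
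small enough.
\end{proof}

The next lemma is the core of the paper. It says that what is present along
$z_n$ at the start is still present along $z_m$ at all later stages $m$.

\begin{lemma}\label{lem:transport}
Let Assumption~\ref{ass:f} and \eqref{eq:flat} be fulfilled. Apply SPI with
$\gamma$-admissible step sizes to $f+r$, let $D$ be the corresponding quantity
from Lemma~\ref{lem:apriori}, and put $I_m=\{k:T_{m-1}<t_k\le T_m\}$. There are
an integer $m_0$, which does not depend on $w_1$, and a random variable $K\ge0$
such that almost surely
\begin{equation}\label{eq:transport}
  (w^k,z_m)\ge(w_1-R_1,z_n)-\frac{D}{\rho_n}-2^{-n}K
  \qquad\text{for all }m>n\ge m_0,\ k\in I_m.
\end{equation}
The expectation $\E[K]$ is bounded uniformly for $w_1$ in bounded sets.
\end{lemma}

\begin{proof}
In this proof, $d^k$, $D_k$ and $x^k$ belong to $f+r$, while $h$ and $\Phi$
belong to $f$. Lemma~\ref{lem:apriori} thus applies with $h+r$ in place of $h$
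and with the same $g_\xi$.

Choose $k_0$ such that $\alpha_k\le1$ and $\gamma(k)\le t_k\le k$ for $k\ge k_0$,
and then $m_0\ge2$ with $T_{m_0-1}\ge\max\{k_0,t_{k_0}\}$. For $m\ge m_0$, the
conditions \eqref{eq:T} and \eqref{eq:N} give
\begin{equation}\label{eq:times}
\begin{gathered}
  t_k\le T_m\ \Longrightarrow\ k<N_m,\qquad
  c_m\sum_{k\in I_m}\alpha_k\ge4^m,\\
  k\in I_m\ \Longrightarrow\ k\ge t_k>T_{m-1}\ \text{ and }\ \gamma(k)\ge2^m.
\end{gathered}
\end{equation}

First, we keep the test vector fixed. From \eqref{eq:r} we have
$r(v)\le2r(u)+\|u-v\|^2$ for all $u,v\in H$. Taking
$v=\prox_{h(\cdot,\xi)}(u)$ in the definition of the envelope of $h+r$, we obtain
\begin{align*}
  \alpha(h+r)_\alpha(u,\xi)
  &\le\alpha h(v,\xi)+2\alpha r(u)+(\alpha+\tfrac12)\|u-v\|^2\\
  &\le2\alpha r(u)+(1+2\alpha)h_1(u,\xi).
\end{align*}
We insert this in \eqref{eq:test} with $u=\rho_mz_m$ and use \eqref{eq:rflat}.
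With $\bar\alpha=\sup_k\alpha_k$, the result is
\[
  (d^i,z_m)\le\frac{D_i}{\rho_m}+\frac{2^{-m}\alpha_i}{T_m}
  +\frac{1+2\bar\alpha}{\rho_m}\,h_1(\rho_mz_m,\xi^i).
\]
By \eqref{eq:flat}, the random variable
\[
  Z=1+(1+2\bar\alpha)\sum_{m\ge2}\frac{2^m}{\rho_m}
  \sum_{i=1}^{N_m}h_1(\rho_mz_m,\xi^i)
\]
is integrable. Summing over $i$ and using \eqref{eq:x} and \eqref{eq:times}, we
find for $m\ge m_0$ that
\begin{equation}\label{eq:hold}
  (x^k,z_m)\ge(x^{k'},z_m)-\frac1{\rho_m}\sum_{i=k'}^{k-1}D_i-2^{-m}Z
  \qquad\text{if }k'\le k,\ t_{k-1}\le T_m.
\end{equation}

Second, we find a time at which $z_m$ can be exchanged for $z_{m+1}$. By
\eqref{eq:dissipation},
\[
  \frac{c_m}2\sum_{k\in I_m}\alpha_k(a_m,w^{k+1})_+^2
  \le\sum_k\alpha_kr(w^{k+1})\le D.
\]
In view of \eqref{eq:times}, there is an index $k_m$ with $k_m-1\in I_m$ and
$(a_m,w^{k_m})\le2^{-m}\sqrt{2D}$. Also $\|R_{k_m}\|\le2^{-m}R$ by \eqref{eq:R} and
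\eqref{eq:times}. Lemma~\ref{lem:geometry} therefore gives
\begin{equation}\label{eq:switch}
  (x^{k_m},z_{m+1})\ge(x^{k_m},z_m)-2^{-m}\big(\sqrt{2D}+R\big).
\end{equation}
The indices $k_m$ are random. This does no harm, since \eqref{eq:hold} holds
pathwise for all indices at once.

Finally, let $m>n\ge m_0$ and $k\in I_m$, so that
$k_n\le k_{n+1}\le\dots\le k_{m-1}\le k$. Apply \eqref{eq:hold} with $z_n$ from
$1$ to $k_n$, and then \eqref{eq:switch}. Apply \eqref{eq:hold} with $z_{n+1}$
from $k_n$ to $k_{n+1}$, and continue in this way, ending with $z_m$ from
$k_{m-1}$ to $k$. Each $D_i$ occurs at most once, with a factor of at most
$1/\rho_n$. Since $x^1=w_1-R_1$ and $\|w^k-x^k\|\le2^{-m}R$, we arrive at
\eqref{eq:transport} with
\[
  K=2\big(Z+\sqrt{2D}+R\big).
\]
Neither $Z$ nor $R$ depends on $w_1$, so the last claim follows from
\eqref{eq:energy}.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

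We start with the general result, from which the negative half of the dichotomy
will follow.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) When $\alpha_k\le1$, the mean envelope of $h+r$ with parameter $\alpha_k$ is at
least $\Phi$. By \eqref{eq:sums}, $\sum_k\alpha_k\Phi(w^k)<\infty$ almost surely,
and hence $\liminf_k\Phi(w^k)=0$. Lemma~\ref{lem:envelope}(iii) gives
$\ell\le\rho^*$. If $\rho^*=0$, convergence in mean square follows by dominated
convergence.

(ii) Take $\rho_m=\rho$ for all $m$, choose $\{e_j\}$ by Lemma~\ref{lem:choice}
and define $r$ by \eqref{eq:r}. Let $w_1=\rho e_j$ and $n=2^j\ge m_0$. Letting
$m\to\infty$ in \eqref{eq:transport} gives
\[
  \ell_j\ge\nu_n\rho-(R_1,z_n)-D/\rho-2^{-n}K.
\]
We multiply by $2\rho$, take expectations, and use $\E[R_1]=0$ and
\eqref{eq:energy}. This yields
\[
  \E[(\ell_j-\rho)^2]
  \le\sigma^2\sum_k\alpha_k^2+2(1-\nu_n)\rho^2+2^{1-n}\rho\,\E[K],
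\]
and the last two terms tend to zero as $j\to\infty$.

(iii) Take $\rho_m=2^m$, choose $\{e_j\}$ by Lemma~\ref{lem:choice} and define $r$
by \eqref{eq:r}. From here on we use only that \eqref{eq:flat} holds. Let
\begin{equation}\label{eq:zeta}
  \zeta=\eps\sum_{i\ge1}2^{-i}\varsigma_ie_{J_i},
\end{equation}
where $\varsigma_i$ is uniform on $\{-1,1\}$, $J_i$ is uniform on
$\{8^i,\dots,2\cdot8^i-1\}$, and all these variables are independent. This is a
noise of size $\eps$. Adding $(\zeta,\cdot)$ to $f$ replaces $g_\xi$ by
$g_\xi+\zeta$ and leaves $h$ and $\Phi$ unchanged, so Lemma~\ref{lem:transport}
applies to $f+(\zeta,\cdot)$.

Fix $w_1$ and $\gamma$-admissible step sizes. We can write
$w_1-R_1=v-\alpha_1\zeta^1$, where $\zeta^1$ is the first noise sample and $v$ is
independent of it. Let $\varsigma_i$ and $J_i$ be the variables that define
$\zeta^1$. Then
\[
  \E\Big[\sum_i4^i(v,e_{J_i})^2\ \Big|\ v\Big]
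  \le\sum_i4^i8^{-i}\|v\|^2<\infty,
\]
so that $(v,e_{J_i})=o(2^{-i})$ almost surely. Since $\varsigma_i=-1$ infinitely
often, there are almost surely infinitely many $i$ with
\[
  (w_1-R_1,e_{J_i})\ge\tfrac12\alpha_1\eps2^{-i}.
\]
For such an $i$ and $n=2^{J_i}\ge8^i$, the right-hand side of
\eqref{eq:transport} is at least
\[
  \tfrac12\nu_2\alpha_1\eps2^{-i}-2^{-8^i}(D+K),
\]
which is positive when $i$ is large. Hence there is almost surely a $c>0$ with
\begin{equation}\label{eq:positive}
  (w^k,z_m)\ge c\qquad\text{for all large $m$ and all $k\in I_m$.}
\end{equation}

Now consider the averages at a time $k\in I_m$. The iterates are bounded and
$\|z_m-z_{m-1}\|\to0$. For large $m$, we therefore have $(w^i,z_m)\ge c/2$ for all
$i\in I_{m-1}\cup I_m$. The remaining indices $i\le k$ satisfy $t_i\le T_{m-2}$.
By \eqref{eq:times} and \eqref{eq:N}, both their number and the sum of their step
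sizes are at most $N_{m-2}$. On the other hand,
$k\ge t_k>T_{m-1}\ge(m-1)N_{m-2}$. Their total weight in either average is thus
at most $1/(m-1)$, and both averages satisfy \eqref{eq:positive} with $c/4$ in
place of $c$. Since $z_m\rightharpoonup0$, none of the sequences
\eqref{eq:three} can have a subsequence that converges in norm. Thus SPI breaks
down.

It remains to consider $f+r$ without the additional noise. Proximal maps are
non-expansive, so $\ell$ is pathwise a $1$-Lipschitz function of $w_1$. By Fatou's
lemma, $w_1\mapsto\P(\ell=0)$ is upper semi-continuous, and its zero set $U$ is
therefore a $G_\delta$ set. Fix $u\in H$ and $s>0$, and start from the random
point $w_1=u-s\zeta$, with $\zeta$ as in \eqref{eq:zeta} and independent of the
samples. Then $w_1-R_1=v-s\zeta$ with $v$ independent of $\zeta$, and the argument
leading to \eqref{eq:positive} gives $\ell>0$ almost surely. By Fubini's theorem,
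$u-s\zeta\in U$ for almost every $\zeta$. As $u$ and $s$ are arbitrary, $U$ is
dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $A_\beta$ be the bounded operator given by
$(A_\beta u,v)=\E[(\psi_\beta(M_\xi)u,v)]$, and let
$\lambda(\beta)=\inf_{\|u\|=1}(A_\beta u,u)$, so that
$\lambda(\beta)\uparrow\lambda$ as $\beta\downarrow0$. We will use the identity
\begin{equation}\label{eq:quadratic}
  \min_{v\in H}\Big\{(M_\xi v,v)+\frac1\beta\|u-v\|^2\Big\}
  =(\psi_\beta(M_\xi)u,u).
\end{equation}

For the quadratic problem in (ii), it gives $\Phi(u)=\frac12(A_1u,u)$. Since
$\lambda(1)\le\lambda=0$, we have $\rho^*=\infty$. Part (ii) therefore follows from
Theorem~\ref{thm:general}(iii).

We turn to the upper bound in (i). Fix $\beta$ with $2\eta\lambda(\beta)>1$, let
$k$ be so large that $2\alpha_k\le\beta$, and write $M_k=M_{\xi^k}$. The convex
function $h(\cdot,\xi^k)-\frac12(M_k\cdot,\cdot)$ has the subgradient $0$ at the
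origin and the subgradient $d^k/\alpha_k-M_kw^{k+1}$ at $w^{k+1}$. By
monotonicity, $(d^k,w^{k+1})\ge\alpha_k(M_kw^{k+1},w^{k+1})$. Together with
\eqref{eq:quadratic} and $\psi_{2\alpha_k}\ge\psi_\beta$, this shows that
\begin{align*}
  2D_k&\ge2\alpha_k(M_kw^{k+1},w^{k+1})+\|y^k-w^{k+1}\|^2
  \ge2\alpha_k(\psi_\beta(M_k)y^k,y^k)\\
  &\ge2\alpha_k(\psi_\beta(M_k)w^k,w^k)
  -\frac{4\alpha_k^2}{\beta}\|w^k\|\|g_k\|.
\end{align*}
In the last step we used $0\le\psi_\beta(M_k)\le I/\beta$. For
$b_k=\E[\|w^k\|^2]$ we obtain
\[
  b_{k+1}\le\Big(1-\frac{2\eta\lambda(\beta)}k\Big)b_k
  +\frac{\eta^2}{k^2}\Big(\sigma^2+\frac{4\sigma}\beta\sqrt{b_k}\Big).
\]
Chung's lemma \cite{Chung} states that if $b_k\ge0$ and
$b_{k+1}\le(1-a/k)b_k+c/k^2$ for large $k$, with $a>1$ and $c>0$, then
$\limsup_kkb_k\le c/(a-1)$. Since $b_k$ is bounded by Lemma~\ref{lem:apriori}, a
first application gives $b_k\to0$. A second application then gives
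$\limsup_kkb_k\le\eta^2\sigma^2/(2\eta\lambda(\beta)-1)$, and we let
$\beta\downarrow0$.

For the lower bound in (i), take $f(w,\xi)=\frac12(M_\xi w,w)$ and fix $q>\lambda$
with $2\eta q<1$. By independence,
\[
  \E[w^{n+1}]=S_n\cdots S_1w_1,\qquad
  S_k=\E[(I+\alpha_kM_\xi)^{-1}]=I-\alpha_kA_{\alpha_k}\ge0.
\]
Call a unit vector $v$ \emph{$\alpha$-good} if $(A_\alpha v,v)\le\psi_\alpha(q)$.
For $\alpha\ge\beta$ we have $\psi_\alpha=\psi_{\alpha-\beta}\circ\psi_\beta$, where
$\psi_{\alpha-\beta}$ is concave and increasing. Jensen's inequality for the
averaged spectral measure of $M_\xi$ at $v$ thus shows that a $\beta$-good vector
is $\alpha$-good. For small $\beta$ we have
$\lambda(\beta)\le\lambda<\psi_\beta(q)$. Consequently, $\alpha$-good vectors exist
for every $\alpha>0$.

A unit vector $v$ is $\alpha_k$-good exactly when
$(S_kv,v)\ge(1+\alpha_kq)^{-1}$, and then $\|S_kv\|\ge(1+\alpha_kq)^{-1}$. The
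spectral theorem and Chebyshev's integral inequality give
$(S_k^3v,v)\ge(S_k^2v,v)(S_kv,v)$. Hence $S_kv/\|S_kv\|$ is again
$\alpha_k$-good, and therefore $\alpha_{k-1}$-good. Starting from an
$\alpha_n$-good vector and applying $S_n,S_{n-1},\dots,S_1$ in turn, we get
\[
  \|S_n\cdots S_1\|=\|S_1\cdots S_n\|
  \ge\prod_{k=1}^n\Big(1+\frac{\eta q}k\Big)^{-1}\ge(\mathrm{e}n)^{-\eta q}.
\]
Thus $\sqrt n\,\|S_n\cdots S_1\|\to\infty$. By the uniform boundedness principle,
there is a $w_1$ for which $n\|\E[w^{n+1}]\|^2$ is unbounded. Then so is
$n\,\E[\|w^{n+1}\|^2]$.
\end{proof}

In the deterministic argument for even functions \cite{Bruck}, one tests with the
negative of a future iterate. Here that iterate depends on the samples, so we
replace it by the iterate of a second run.

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Fix $n$. Let $\tilde w^k$, $k\ge n$, be the iterates which start from
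$\tilde w^n=w^n$ and use an independent copy of the samples. Then $\tilde w^k$ and
$w^k$ have the same distribution.

The map $\Pi_k(u)=\E[\prox_{\alpha_kf(\cdot,\xi)}(u)]$ is non-expansive. Given the
past of both runs, $w^{k+1}-\Pi_k(w^k)$ and $\tilde w^{k+1}-\Pi_k(\tilde w^k)$ are
centered and independent. Each has second moment at most
$\E[\|w^{k+1}-w^k\|^2]$. It follows that
\begin{equation}\label{eq:shadow}
  \E[\|w^k-\tilde w^k\|^2]\le\kappa_n^2
  :=2\sum_{i\ge n}\E[\|w^{i+1}-w^i\|^2],\qquad k\ge n,
\end{equation}
and $\kappa_n\to0$ by \eqref{eq:sums}.

For $N>n$, we sum \eqref{eq:test} with $u=-\tilde w^N$ over $n\le k<N$. By
\eqref{eq:x} and evenness,
\[
  (x^N-x^n,\tilde w^N)\le\sum_{k\ge n}D_k
  +\sum_{k=n}^{N-1}\alpha_kh_{\alpha_k}(\tilde w^N,\xi^k).
\]
The vector $\tilde w^N$ is independent of $\{\xi^k\}_{k\ge n}$, and hence of the
centered variables $R_n$ and $R_N$. Also $\Phi_{\alpha_k}\le\Phi_{\alpha_N}$ for
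$k\le N$. Taking expectations therefore gives
\begin{equation}\label{eq:even}
  \E[(w^N,\tilde w^N)]\le\E[(w^n,\tilde w^N)]+\sum_{k\ge n}\E[D_k]
  +t_N\E[\Phi_{\alpha_N}(w^N)].
\end{equation}

Since $t_N\to\infty$, the series $\sum_N\alpha_N/t_N$ diverges. By
\eqref{eq:sums}, the last term in \eqref{eq:even} thus tends to zero along a
subsequence. Along this subsequence, $\E[\Phi(\tilde w^N)]\to0$ as well. Passing
to a further subsequence, Lemma~\ref{lem:envelope}(ii) shows that
$\tilde w^N\rightharpoonup0$ almost surely. Hence $\E[(w^n,\tilde w^N)]\to0$ by
dominated convergence. We bound the left-hand side of \eqref{eq:even} from below
by means of \eqref{eq:shadow} and obtain
\[
  \E[\ell^2]-\kappa_n\big(\E[\ell^2]\big)^{1/2}\le\sum_{k\ge n}\E[D_k].
\]
Letting $n\to\infty$ gives $\ell=0$ almost surely. Convergence in mean square
follows by dominated convergence.
\end{proof}

\section{Examples}\label{sec:examples}

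In finite dimensions we always have $\rho^*=0$, by Lemma~\ref{lem:envelope}(ii).
The breakdown is therefore absent from every fixed discretization, and we
illustrate it by three exact examples instead of by computations.

The first concerns supervised learning with a linear predictor. Suppose that
$\dim H=\infty$, that Assumption~\ref{ass:f} holds, and that $f(w,\xi)$ depends on
$w$ only through its inner products with the finitely many data points in the
batch $\xi$. Let $P_\xi$ be the orthogonal projection onto their span. Then
$h(\cdot,\xi)$ vanishes on the kernel of $P_\xi$, so that
$h_1(u,\xi)\le\frac12\|P_\xi u\|^2$. By dominated convergence,
$\Phi(\rho e_j)\to0$ for every $\rho$ and every orthonormal sequence. Thus
$\rho^*=\infty$ and Theorem~\ref{thm:general}(iii) applies, whatever the loss
function and the batch size. Adding the regularization $\frac\kappa2\|w\|^2$ to
every sample allows $M_\xi=\kappa I$ and leads to
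Theorem~\ref{thm:dichotomy}(i) instead.

The second example shows that no property of $F$ short of excluding
$\frac12\|w\|^2$ can rule out a breakdown. It also identifies how much
integrability of the Lipschitz constants is needed.

\begin{theorem}\label{thm:example}
Consider problems which satisfy Assumption~\ref{ass:f} and for which
$\nabla f(\cdot,\xi)$ is Lipschitz continuous on $H$ with a constant $L_\xi$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is strongly convex and $\E[L_\xi]<\infty$, then $\rho^*=0$.
\item Let $\gamma$ be a gauge, let $\eps\in(0,1)$, and let $\chi\ge0$ satisfy
$\chi(t)/t\to0$ as $t\to\infty$. On the space of square-summable sequences, there
is such a problem with
\[
  F(w)=\tfrac12\|w\|^2,\qquad\|g_\xi\|\le\eps,\qquad\E[\chi(L_\xi)]<\infty,
\]
on which SPI breaks down. It belongs to $\mathcal C(M)$ for operators $M_\xi$ of
rank one with $\E[M_\xi]=(1-\eps)I$.
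\end{enumerate}
\end{theorem}

The choice $\chi(t)=t/\ln(2+t)$ gives $\E[L_\xi^s]<\infty$ for all $s\in(0,1)$.

\begin{proof}
(i) Let $F$ be $\mu$-strongly convex, so that
$\E[h(u,\xi)]\ge\frac\mu2\|u\|^2$. By convexity and $h_\beta\ge0$,
\[
  h(u,\xi)-h_\beta(u,\xi)
  \le\min\Big\{h(u,\xi),\frac\beta2\|\nabla h(u,\xi)\|^2\Big\}
  \le\tfrac12\min\{L_\xi,\beta L_\xi^2\}\|u\|^2.
\]
By dominated convergence, $\Phi_\beta(u)\ge\frac\mu4\|u\|^2$ for some $\beta\le1$
and all $u$. Since $\Phi\ge\beta\Phi_\beta$, we get $\rho^*=0$.

(ii) Let $\{e_j\}$ be the standard basis, take $\rho_m=2^m$ and define $r$ by
\eqref{eq:r}. Let $r_j$ consist of the terms of $r$ with $2^j\le m<2^{j+1}$. Let
$C_j$ be the sum of the corresponding $c_m$, with $C_0=0$, and set
\[
  q_j(w)=\tfrac12(1-C_{j-1})(w,e_j)^2+\tfrac12C_j(w,e_{j+1})^2-r_j(w).
\]
The function $r_j$ is convex, depends only on the coordinates $j$ and $j+1$, and
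has a $C_j$-Lipschitz gradient. As $C_{j-1}+C_j\le\eps$, the function
$q_j-\frac12(1-\eps)(\cdot,e_j)^2$ is convex and non-negative, and $\nabla q_j$ is
$1$-Lipschitz continuous. Furthermore, $\sum_jq_j=\frac12\|\cdot\|^2-r$.

Let $\P(\xi=j)=p_j>0$ and consider the problem $q_\xi/p_\xi$, which satisfies
Assumption~\ref{ass:f} with $g_\xi=0$. For $2^j\le m<2^{j+1}$, we have
$q_i(\rho_mz_m)=0$ unless $|i-j|\le1$. With $p_0=0$, it follows that
\[
  \Phi(\rho_mz_m)\le\tfrac12\rho_m^2(p_{j-1}+p_j+p_{j+1}).
\]
We choose $p_2,p_3,\dots$ so small that their sum is less than one, that
\eqref{eq:flat} holds, and that $\sum_{j\ge2}p_j\chi(2/p_j)<\infty$. The remaining
mass is $p_1$. By the proof of Theorem~\ref{thm:general}(iii), SPI breaks down on
\[
  q_\xi(w)/p_\xi+r(w)+(\zeta,w),
\]
where $\zeta$ is given by \eqref{eq:zeta}. This problem has the objective
$\frac12\|w\|^2$ and the gradient $\zeta$ at the origin. We may take
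$L_\xi=2/p_\xi$ and $M_\xi=(1-\eps)p_\xi^{-1}(e_\xi,\cdot)e_\xi$.
\end{proof}

The third example has only two summands. In \cite[Remark~2.3]{ESW} it is proposed
to treat differential operators by choosing a space in which they become bounded.
The following splitting of a Schr\"odinger energy shows that this choice can
decide whether SPI converges at all. On $H=L^2(\R)$, let $\xi$ be uniform on
$\{1,2\}$ and set
\[
  f(w,1)=\int|w'|^2,\qquad f(w,2)=\int Vw^2,\qquad
  V=\sum_{n\in\Z}2^{|n|}\mathbf 1_{[n,n+2^{-|n|}]},
\]
where $f(w,1)=\infty$ if $w\notin H^1(\R)$. For $w\in H^1(\R)$ and
$x,y\in[n,n+1]$, we have $w(x)^2\le2w(y)^2+2\int_n^{n+1}|w'|^2$. We average one
variable over $[n,n+1]$ and the other over $[n,n+2^{-|n|}]$, and sum over $n$. The
two ways of doing so give
\begin{equation}\label{eq:schrodinger}
  \int w^2\le2\int\big(Vw^2+|w'|^2\big),\qquad
  \int Vw^2\le2\int\big(w^2+|w'|^2\big).
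\end{equation}
By the first inequality, the quadratic objective $F$ is strongly convex on
$L^2(\R)$. Nevertheless,
\[
  \Phi(u)\le\frac12\int|u'|^2+\frac14\int_{\{V>0\}}u^2,
\]
and the set $\{V>0\}$ has measure $3$. Along the dilations $n^{-1/2}u(\cdot/n)$ of
any $u\in C_c^\infty(\R)$, the norm is constant and this bound tends to zero.
Hence $\rho^*=\infty$.

By Theorem~\ref{thm:general}(iii), there is an arbitrarily small perturbation $r$
such that SPI with $\alpha_k=\eta/k$, applied to the two-term sum $f+r$, almost
surely fails to converge to the minimizer for a dense $G_\delta$ set of initial
values. Now take the proximal steps for the same functions in the inner product
of $H^1(\R)$. By \eqref{eq:schrodinger}, the Hessians $M_1$ and $M_2$ of the two
quadratic terms are bounded on this space, and their mean is at least
$\frac13I$. Remark~\ref{rem:lambda}(b) gives $\lambda\ge\frac13$, and
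Theorem~\ref{thm:dichotomy}(i) gives the rate $1/k$ for every $\eta>\frac32$.

\section{Conclusions}\label{sec:conclusions}

We have determined how far the curvature hypothesis of \cite{ESW} can be relaxed
when nothing else is assumed except convexity and finite variance at the
minimizer. The exact condition is $\lambda>0$. It preserves the rate $1/k$, and
the step size threshold $1/(2\lambda)$ cannot be lowered. If it fails, an
arbitrarily small perturbation of the quadratic problem removes norm convergence
from every initial value. Strong convexity in expectation, which is enough in
$\R^d$, is thus not enough in Hilbert space. For general convex samples, the
condition for norm convergence under all perturbations is well-posedness of the
mean Moreau envelope.

Three points are not settled here. We have not treated the borderline step size
$\eta=1/(2\lambda)$. When $0<\rho^*<\infty$, our upper and lower bounds for the
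limiting error differ by the factor $\sqrt2$. Finally, the perturbation depends
on the gauge: one example covers all step sizes $\eta k^{-p}$ with
$\frac12<p\le1$, but we do not claim that one example covers all standard step
sizes.

\end{document}
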